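\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bU}{{\bf U}}
\newcommand{\wm}{\widehat m}
\begin{document}

\noindent UNIFORM ESTIMATION IN ADDITIVE MODELS WITH PAIRWISE INTERACTIONS: THE COMPUTATIONAL PRICE OF ADAPTATION UNDER THE PLANTED CLIQUE HYPOTHESIS

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

We study sup-norm estimation of a regression function made of main effects and pairwise interactions of $d$ covariates. The dimension $d$ grows like a small power of the sample size $n$, the components have H\"older smoothness $\beta>1$, the errors are sub-Gaussian, and the unknown design satisfies a two-sided variance bound. The minimax rate is $d^2\{\log n/(nd)\}^{\beta/(2\beta+2)}$. It can be attained with any two of the following properties: the fit belongs to the model, it does not use $\beta$, it is computed in polynomial time. Under the planted clique hypothesis it cannot be attained with all three, even for two values of $\beta$. Under that hypothesis we determine, up to factors $n^{o(1)}$, which rates polynomial-time fits within the model can achieve simultaneously over $\beta$. We also show that, even for known $\beta$, such a fit cannot be rate-optimal both for the interactions and for the whole function, although this is possible without the time constraint.

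\section{Introduction}
Consider a response $Y$, a covariate $\bX$ in $[0,1]^d$, and the regression function $m(\bx)=E(Y|\bX=\bx)$. To avoid the curse of dimensionality, \citet{Stone85,Stone94} studied models in which $m$ is a sum of functions of few variables. The first one beyond the additive model is
\begin{equation}\label{model}
m(\bx)=m_0+\sum_{i}m_i(x_i)+\sum_{i<l}m_{il}(x_i,x_l).
\end{equation}
Its appeal is that each fitted term can be plotted and the fitted function is the sum of these terms (see \citealp{Sperlich,Lou}). We call an estimator \emph{proper} if it has the form (\ref{model}).

For the additive model with fixed $d$, \citet{Debbarh} gave two uniform limit laws for marginal integration, one for a component and one for the whole function. The second constant is the sum of the constants of the components. One fit therefore serves both purposes, and a confidence band for $m$ is obtained by adding the bands of the components. See \citet{Kim} for recent work on such bands, and \citet{BFM} for $L_2$ rates in interaction models of growing dimension. In classical models, moreover, the optimal uniform rate is reached by fast methods that do not know the smoothness \citep{Lepski,DJKP}.

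We ask what remains of this picture in model (\ref{model}) when $d$ is a small power of $n$ and the smoothness $\beta$ exceeds one. Under the design and error conditions of Section 2, the minimax uniform risk is smaller than the sum of the minimax risks of the components, by the factor $d^{\beta/(2\beta+2)}$. There is still one proper estimator that is rate-optimal for every interaction and for $m$, for all $\beta$ in a given interval (Theorem \ref{th1}). Our main results say that, under the planted clique hypothesis, no such estimator runs in polynomial time. A proper polynomial-time estimator cannot be optimal for two values of $\beta$, nor for both the interactions and $m$ at one known value. The best possible compromises are given, up to factors $n^{o(1)}$, by an explicit one-parameter family (Theorems \ref{th2} and \ref{th3}, Corollary \ref{cor}).

The mechanism is as follows. With bandwidth $1/N$, the biases of the components can add up to $d^2N^{-\beta}$. Their random errors cannot all be extreme at the same point, because there are about $d^2$ of them and only $d$ free coordinates. Hence the best bandwidth for $m$ is so small that each fine-scale coefficient is buried in noise. These coefficients may be discarded unless they line up at some point $\bx$, and such a point behaves like a hidden clique.

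Statistical lower bounds based on planted cliques go back to \citet{BR} and \citet{MaWu}. The closest result that we know is due to \citet{Shah}, who limit the adaptivity of polynomial-time estimators of pairwise comparison probabilities in Frobenius norm. \citet{Tang} deduce the hardness of approximating certain norms from problems where estimation is easy and detection is hard. The computational difference between proper and improper procedures is familiar in learning theory \citep{Pitt}. In our setting an accurate estimator does not directly give a test, since there is no evident way to compute its supremum; indeed the minimax rate for known $\beta$ is attained in polynomial time. The main new step is to average the estimator over added noise and to show, by hypercontractivity, that single coefficients of the average reveal the clique. Noise addition and hypercontractivity are used for another purpose, bounding the advantage of planted clique tests, by \citet{Nagda}.

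\section{Main results}
Let $\I$ be the space of sums of bounded Borel functions of at most two coordinates of $\bx\in[0,1]^d$. Marginal integration with uniform weights writes each $g\in\I$ uniquely in the form (\ref{model}), with components $g_i$ and $g_{il}$ that integrate to zero in each argument. Put $|g|^2=\Var\, g(\bU)=\sum\|g_i\|_2^2+\sum\|g_{il}\|_2^2$, where $\bU$ is uniform on $[0,1]^d$. For a fixed $L>0$, let $\Sigma(\beta)$ be the set of $m\in\I$ such that $|m_0|\le L$ and all $m_i$, $m_{il}$ have H\"older norm of order $\beta$ at most $L$.

We observe independent copies $(\bX_r,Y_r)_{r\le n}$ of $(\bX,Y)$, where $Y=m(\bX)+\varepsilon$. The constants $0<b\le1\le B$, $\sigma>0$ and $1<\beta_0<\beta_1$ are given, and $\beta$ always lies in $[\beta_0,\beta_1]$. Our assumptions are\\[2mm]
$(F.1)$ \ $b|g|^2\le\Var\, g(\bX)\le B|g|^2$ for all $g\in\I$.\\
$(M.1)$ \ $E(\exp(s\varepsilon)|\bX)\le\exp(\sigma^2s^2/2)$ for all $s\in\RR$.\\
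$(H.1)$ \ $\log d/\log n\to\kappa$, with $0<\kappa<(\beta_0-1)/(2\beta_0+2)$.\\[2mm]
Condition $(F.1)$ holds, for instance, if $\bX$ has a density between $b$ and $B$, which need not be known or continuous. The risks for the whole function and, for proper $\wm$, for the interactions are
$$R_n(\wm,\beta)=\sup E\|\wm-m\|_\infty,\qquad R_n^c(\wm,\beta)=\sup\,\max_{i<l}E\|\wm_{il}-m_{il}\|_\infty .$$
The suprema run over $m\in\Sigma(\beta)$ and all laws satisfying $(F.1)$ and $(M.1)$. Our lower bounds use only the \emph{reference model}, in which $\bX$ is uniform and $\varepsilon$ is $N(0,\sigma^2)$, independent of $\bX$. We write $E_0$ for expectation in this model with $m=0$. The letters $c,C$ denote positive constants that do not depend on $n$.

An estimator is \emph{polynomial-time} if a randomized algorithm, given the sample and $\bx$, returns $\wm(\bx)$ to within $2^{-n}$ in $n^{O(1)}$ steps, using the same random bits for all $\bx$. As in \citet{MaWu}, the estimator sees real inputs through finitely many binary digits, here $n^{O(1)}$; see Remark \ref{round}. Estimators and tests may be supplied with a few numerical parameters that depend on the size of the problem.

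Let $G(v,1/2)$ be the Erd\H{o}s--R\'enyi graph on $v$ vertices, and let $G(v,1/2,k)$ be the same graph with a clique added on $k$ uniformly chosen vertices. We use the planted clique hypothesis in the following form; compare Hypothesis 1 of \citet{MaWu}.\\[2mm]
$(PC)$ \ If $\limsup_v\log k_v/\log v<1/2$, then for every sequence of randomized polynomial-time tests of $G(v,1/2)$ against $G(v,1/2,k_v)$, the sum of the two error probabilities has a positive lower limit.\\

We next define the estimators. Let $q=\lceil\beta_1\rceil$, and let $\mathcal S_j$ be the space of functions that are polynomials of degree less than $q$ on each dyadic subinterval of $[0,1]$ of length $2^{-j}$. We use its orthonormal basis of local Legendre polynomials. Let $P_j$ be the orthogonal projection of $L_2([0,1]^2)$ onto $\mathcal S_j\otimes\mathcal S_j$, and $P_{-1}=0$. Let $u_j(\bx)\in\RR^{dq2^j}$ list the values of the basis functions at $x_1,\dots,x_d$. A square matrix $A$ of this size defines the function
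$$Q_jA(\bx)=u_j(\bx)^TA\,u_j(\bx),\qquad Q_jA\in\I .$$
Conversely, for $g\in\I$ put $\bar g_{il}=g_{il}+(g_i+g_l)/(d-1)$. Let $A_j(g)$ be the matrix whose block $(i,l)$, for $i<l$, holds the coefficients of $(P_j-P_{j-1})\bar g_{il}$, the other blocks being zero.

Besides the largest absolute entry $\|A\|_{\max}$ and the operator norm $\|A\|_{\op}$, we need a third norm. A \emph{selection} is a choice of one dyadic interval for each coordinate. Each of the $2^{jd}$ selections determines a principal submatrix of size $dq$, and $\|A\|_*$ is the largest operator norm of these submatrices.

Let $J$ be the largest integer with $2^J\le\sqrt n/(d\log n)$. Let $\I_J$ consist of the $g\in\I$ with all $g_i\in\mathcal S_J$ and all $g_{il}\in\mathcal S_J\otimes\mathcal S_J$. Write $\|g\|_n^2=n^{-1}\sum_rg(\bX_r)^2$ and
$$\Omega=\{\|g\|_n^2\ge b|g|^2/2\ \mbox{ for all }g\in\I_J\}.$$
Let $\widetilde m$ be the least squares estimator over $\I_J$ on $\Omega$, and zero otherwise. Put $\widehat A_j=A_j(\widetilde m)$. With the constant $C_1=C_1(b,B,\sigma,q)$ of Lemma \ref{lem1} below, set
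$$\tau^{\max}=C_1\sqrt{\frac{\log n}{n}},\qquad\tau_j^*=C_1\sqrt{\frac{d\log n}{n}},\qquad\tau_j^{\op}=C_1\sqrt{\frac{d2^j}{n}}.$$
For $\circ\in\{*,\op\}$, let $\widehat A_j^\circ$ solve the following convex program, in the style of \citet{CT}:
\begin{equation}\label{prog}
\mbox{minimize }\|A\|_{\max}\ \mbox{ subject to }\ \|A-\widehat A_j\|_{\max}\le\tau^{\max},\ \ \|A-\widehat A_j\|_\circ\le\tau_j^\circ .
\end{equation}
Put $\nu_j=q^2d2^j\tau_j^*$ and ${\rm soft}(y,\nu)={\rm sign}(y)(|y|-\nu)_+$. For $H\ge1$, and with $j$ ranging over $0,\dots,J$, define
$$\widehat g^{\,*}=\sum_jQ_j\widehat A_j^*,\qquad\widehat g^{\rm loc}(\bx)=\sum_j{\rm soft}\big(Q_j\widehat A_j(\bx),\nu_j\big),$$
$$\widehat g^{H}=\sum_{2^j\le H}Q_j\widehat A_j+\sum_{2^j>H}Q_j\widehat A_j^{\op}.$$
Adding to each $\widehat g$ its mean residual $n^{-1}\sum_r\{Y_r-\widehat g(\bX_r)\}$ gives the estimators $\wm^*$, $\wm^{\rm loc}$ and $\wm^H$. The estimators $\wm^*$ and $\wm^H$ are proper. The estimators $\wm^{\rm loc}$ and $\wm^H$ are polynomial-time. Indeed, for $\circ=\op$, (\ref{prog}) is a semidefinite program whose feasible set contains a ball of radius $C_1/\sqrt n$ about $\widehat A_j$, and a feasible point within $2^{-n}$ of the optimal value will suffice.

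Two resolutions govern the results:
$$N_\beta=\Big(\frac{nd}{\log n}\Big)^{\frac1{2\beta+2}},\qquad M_\beta=\max\Big\{\Big(\frac{n}{\log n}\Big)^{\frac1{2\beta+2}},\ (nd)^{\frac1{2\beta+3}}\Big\}.$$
Since $(H.1)$ implies $0<\kappa<\beta/(2\beta+3)$, we have, for small $\alpha>0$ and large $n$,
\begin{equation}\label{order}
2n^\alpha M_\beta\le N_\beta\le n^{1/2-\alpha}/d .
\end{equation}

\begin{theorem}\label{th1}
Assume $(F.1)$, $(M.1)$ and $(H.1)$. For every $\beta\in[\beta_0,\beta_1]$ and all large $n$ the following hold.

(a) Every estimator has $R_n(\wm,\beta)\ge cd^2N_\beta^{-\beta}$. Every proper estimator has $R_n^c(\wm,\beta)\ge c(\log n/n)^{\beta/(2\beta+2)}$.

(b) Each of $\wm^*$, $\wm^{\rm loc}$ and $\wm^{N_\beta}$ has $R_n(\wm,\beta)\le Cd^2N_\beta^{-\beta}$. Moreover, $R_n^c(\wm^*,\beta)\le C(\log n/n)^{\beta/(2\beta+2)}$.
\end{theorem}

The next theorem is a bias--variance trade-off forced by computation. Let
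$$S_n(\wm)=d^{-2}\sum_{i<l}E_0\|\wm_{il}\|_1$$
measure the interactions that a proper estimator reports when there are none. A bivariate smoother with bandwidth $1/N$ has noise of size $N/\sqrt n$. The theorem says that, beyond the resolution $M_\beta$, a proper polynomial-time estimator that beats the bias $d^2N^{-\beta}$ must keep essentially all of this noise.

\begin{theorem}\label{th2}
Assume $(H.1)$ and $(PC)$. Let $\wm$ be proper and polynomial-time, $\beta\in[\beta_0,\beta_1]$ and $\alpha>0$. Along any sequence $n\to\infty$ with integers $N=N(n)$ such that $n^\alpha M_\beta\le N\le n^{1/2-\alpha}/d$,
$$\liminf\ (\log n)^2\Big\{\frac{R_n(\wm,\beta)}{d^2N^{-\beta}}+\frac{S_n(\wm)}{N/\sqrt n}\Big\}>0 .$$
\end{theorem}

It follows that the family $(\wm^H)_{H\ge1}$ cannot be improved by a power of $n$. Set
$$\Lambda_n(H,\beta)=d^2\Big\{H\sqrt{\frac{\log n}{nd}}+\max(H,M_\beta)^{-\beta}\Big\}.$$

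\begin{theorem}\label{th3}
Assume $(F.1)$, $(M.1)$ and $(H.1)$.

(a) For large $n$, all $H\ge1$ and all $\beta\in[\beta_0,\beta_1]$, $R_n(\wm^H,\beta)\le C\Lambda_n(H,\beta)$. Moreover, $R_n^c(\wm^1,\beta)\le C(\log n/n)^{\beta/(2\beta+2)}$.

(b) Assume also $(PC)$. For every proper polynomial-time $\wm$ there is a sequence $H_n\ge1$ such that, for every $\beta\in[\beta_0,\beta_1]$ and $\alpha>0$,
$$R_n(\wm,\beta)\ge n^{-\alpha}\Lambda_n(H_n,\beta)\quad\mbox{for all large }n.$$
\end{theorem}

\begin{remark}\rm
Some complexity assumption is unavoidable. A violation of the constraint on $\|\cdot\|_*$ in (\ref{prog}) is certified by a selection and two vectors. If P $=$ NP, the ellipsoid method therefore computes $\wm^*$ in polynomial time.
\end{remark}

\section{Application}
Throughout this section we assume $(F.1)$, $(M.1)$ and $(H.1)$.

\subsection{Confidence bands}
Suppose that $\beta$ and $L$ are known. By (\ref{final}) below, there is a constant $C$, depending on $b,B,\sigma,L,\beta_0,\beta_1$, such that
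$$\PP\Big\{|m(\bx)-\wm^{N_\beta}(\bx)|\le Cd^2N_\beta^{-\beta}\ \mbox{ for all }\bx\in[0,1]^d\Big\}\longrightarrow1,$$
uniformly over $\Sigma(\beta)$ and the admissible laws. This is an asymptotic 100\% band, and it is computed in polynomial time. By (\ref{fano}), no band with this uniform coverage has a nonrandom width of smaller order. Adding bands for the interactions, as one does for the components of an additive model, gives a width of order at least $d^2(\log n/n)^{\beta/(2\beta+2)}$, which is too large by the factor $d^{\beta/(2\beta+2)}$.

\subsection{Data-driven smoothing}
The following corollary covers every polynomial-time rule for choosing bandwidths, knots, penalties or thresholds in a proper polynomial-time fit.

\begin{corollary}\label{cor}
Assume $(PC)$, and let $\wm$ be proper and polynomial-time.

(a) Let $\beta_0\le\beta<\gamma\le\beta_1$. If $R_n(\wm,\gamma)\le n^{o(1)}d^2N_\gamma^{-\gamma}$, then
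$$R_n(\wm,\beta)\ge n^{-o(1)}d^2\max(N_\gamma,M_\beta)^{-\beta}.$$

(b) If $R_n^c(\wm,\beta)\le n^{-\beta/(2\beta+2)+o(1)}$, then $R_n(\wm,\beta)\ge n^{-o(1)}d^2M_\beta^{-\beta}$.

\noindent Both bounds exceed the minimax risk by a positive power of $n$. Up to the factors $n^{o(1)}$, they are attained by $\wm^{N_\gamma}$ and $\wm^1$ respectively.
\end{corollary}

When $\kappa<1/(2\beta+2)$, the quantity $d^2M_\beta^{-\beta}$ is of the order of the sum of the minimax risks of the interactions. The rule that uniform errors add up, found by \citet{Debbarh} in the additive model, thus fails here as a statistical limit but returns as a computational one.

The difference can decide consistency. Take $\beta=\beta_0=3$ and $1/5<\kappa<3/13$. The estimator $\wm^*$ is rate-optimal for every interaction, and its uniform risk $n^{(13\kappa-3)/8+o(1)}$ tends to zero. Under $(PC)$, every proper polynomial-time estimator that is rate-optimal for the interactions has uniform risk at least $n^{(5\kappa-1)/3-o(1)}$, which tends to infinity.

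\section{Proofs}
We take $n$ large throughout. The squares of the basis functions of $\mathcal S_j$ sum to at most $q^22^j$ at each point, and $u_j(\bx)$ is supported on a selection. Therefore
\begin{equation}\label{norms}
\begin{gathered}
\|Q_jA\|_\infty\le q^2d2^j\|A\|_*,\qquad\|A\|_*\le\min\{\|A\|_{\op},\,dq\|A\|_{\max}\},\\
\|(Q_jA)_{il}\|_\infty\le C2^j\|A\|_{\max}.
\end{gathered}
\end{equation}
We have $\sum_{i<l}\bar g_{il}=g-g_0$ and $\sum_{i<l}\|\bar g_{il}\|_2^2\le|g|^2$. Hence, in Frobenius norm,
\begin{equation}\label{frob}
\|A_j(g)\|_F\le|g| .
\end{equation}
For $m\in\Sigma(\beta)$, Taylor's formula on each dyadic square gives $\|\bar m_{il}-P_j\bar m_{il}\|_\infty\le C2^{-j\beta}$, so that
\begin{equation}\label{coef}
\|A_j(m)\|_{\max}\le C2^{-j(\beta+1)}.
\end{equation}
Let $m^J=m_0+\sum_{j\le J}Q_jA_j(m)\in\I_J$. Since $\mathcal S_J$ contains the constants, the components of $m^J$ are the projections of those of $m$, and $A_j(m^J)=A_j(m)$ for $j\le J$. Each component of $m-m^J$ is bounded by $C2^{-J\beta_0}$, which is $o(1/(d\sqrt n))$ by $(H.1)$. Thus
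\begin{equation}\label{tail}
\|m-m^J\|_\infty\le d/\sqrt n,\qquad|m-m^J|\le1/\sqrt n .
\end{equation}
We rely on three lemmas. The first gives the upper bounds.

\begin{lemma}\label{lem1}
Assume $(F.1)$, $(M.1)$ and $(H.1)$, let $m\in\Sigma(\beta)$, and put $\mathcal E_j=\widehat A_j-A_j(m)$. If $C_1$ is large enough, then with probability at least $1-n^{-20}$, for all $j\le J$,
$$\|\mathcal E_j\|_{\max}\le\tau^{\max},\qquad\|\mathcal E_j\|_*\le\tau_j^*,\qquad\|\mathcal E_j\|_{\op}\le\tau_j^{\op}.$$
\end{lemma}

The second is where properness enters the lower bounds. Its part (b) is a form of the mixed-norm inequality of \citet{Littlewood}. For $i>l$ we write $g_{il}(x_i,x_l)=g_{li}(x_l,x_i)$.

\begin{lemma}\label{lem2}
Let $g\in\I$.

(a) Let $I,I'$ be disjoint sets of coordinates, let ${\bf z}^+,{\bf z}^-\in[0,1]^d$, and put $\Delta_{il}=\frac14\sum_{s,s'=\pm}ss'g_{il}(z_i^s,z_l^{s'})$. For any signs $e_i$, the sum $\sum_{i\in I,l\in I'}e_ie_l\Delta_{il}$ is one quarter of a signed sum of four values of $g$. In particular it is at most $\|g\|_\infty$ in absolute value.

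(b) $\sum_{i<l}\|g_{il}\|_1\le12\sqrt d\,\|g\|_\infty$.
\end{lemma}

The third turns a first moment bound into a tail bound. From now on $\ell=\log n$, and $Z$ is a $V\times V$ matrix of independent $N(0,1)$ variables. For a function $F$ of such matrices and $0\le\rho\le1$, put
$$T_\rho F(\Xi)=E\,F(\rho\,\Xi+\sqrt{1-\rho^2}\,Z).$$

\begin{lemma}\label{lem3}
Let $F:\RR^{V\times V}\to\RR^{V\times V}$ be measurable and commute with changing the sign of any row or column. Suppose that each entry satisfies $|F_\omega|\le n$ and $E|F_\omega(Z)|\le\delta$, where $\delta\ge1/n$ and $n\ge3$. Then, for $0<\rho\le1/\ell$ and all unit vectors $v,w$,
$$\PP\big\{|v^T\,T_\rho F(Z)\,w|>{\rm e}^4\rho\,\ell\,\delta\big\}\le n^{-2}.$$
\end{lemma}

\subsection{Proof of Lemma \ref{lem1}}
Let $(\chi_s)$ be a basis of $\{g\in\I_J:g_0=0\}$ that is orthonormal for Lebesgue measure. This space is the orthogonal sum of the spaces of components, so $\sum_s\chi_s(\bx)^2\le Cd^24^J\le Cn/\ell^2$. The vector with entries $1$ and $\chi_s(\bX)-E\chi_s(\bX)$ has squared length at most $Cn/\ell^2$. By $(F.1)$, its second moment matrix has all eigenvalues at least $b$. Fact 1 of the Appendix gives $\PP(\Omega^c)\le n\exp(-c\ell^2)$.

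On $\Omega$, $\|\cdot\|_n$ is a norm on $\I_J$. Let $\Pi:\RR^n\to\I_J$ be the least squares map. By (\ref{frob}),
\begin{equation}\label{contr}
\|A_j(\Pi y)\|_F\le|\Pi y|\le\sqrt{2/b}\,\|y\|_n,\qquad y\in\RR^n,
\end{equation}
where $\|y\|_n^2=n^{-1}\sum y_r^2$. Let $h=m-m^J-E(m-m^J)(\bX)$. As $A_j$ vanishes on constants,
$$\mathcal E_j=A_j(\Pi h)+A_j(\Pi\varepsilon)\quad\mbox{on }\Omega,$$
where $h$ and $\varepsilon$ stand for their vectors of sample values.

By (\ref{tail}) and $(F.1)$, $Eh(\bX)^2\le B/n$ and $h^2\le4d^2/n$. Bernstein's inequality gives $\|h\|_n^2\le2B/n$ outside an event of probability $\exp(-cn/d^2)$. In that case all three norms of $A_j(\Pi h)$ are at most $2\sqrt{B/(bn)}$, by (\ref{contr}).

Now fix a design in $\Omega$ and unit vectors $v,w$. By (\ref{contr}), $v^TA_j(\Pi\varepsilon)w=\sum_rc_r\varepsilon_r$ with $\sum c_r^2\le2/(bn)$. By $(M.1)$, its absolute value exceeds $x$ with conditional probability at most $2\exp\{-bnx^2/(4\sigma^2)\}$. Apply this bound to each of the at most $n$ entries. Apply Fact 2 to each of the $2^{jd}\le n^d$ selected submatrices, which have size $dq$, and to the whole matrix, which has size $dq2^j$. Since $d\ge\ell$, a union bound finishes the proof. $\square$

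\subsection{Proof of Lemma \ref{lem2}}
(a) For signs $s,s'$, let $\bx^{s,s'}$ have coordinates $z_i^{se_i}$ for $i\in I$, $z_l^{s'e_l}$ for $l\in I'$, and fixed values elsewhere. In $\frac14\sum_{s,s'}ss'g(\bx^{s,s'})$, a component of $g$ cancels unless it has one argument in $I$ and one in $I'$. The component $g_{il}$ with $i\in I$, $l\in I'$ contributes $e_ie_l\Delta_{il}$.

(b) By averaging over random partitions, there is a partition $(I,I')$ of the coordinates for which the pairs in $I\times I'$ carry at least half of $\sum_{i<l}\|g_{il}\|_1$. Take ${\bf z}^+,{\bf z}^-$ independent and uniform. In (a), maximize over $(e_i)_{i\in I}$ and average over $(e_l)_{l\in I'}$. Fact 5 and the Cauchy--Schwarz inequality give
$$\|g\|_\infty\ge\frac1{\sqrt2}\sum_{i\in I}\Big(\sum_{l\in I'}\Delta_{il}^2\Big)^{1/2}\ge\frac1{\sqrt{2d}}\sum_{i\in I,\,l\in I'}|\Delta_{il}| .$$
Finally $E(\Delta_{il}|{\bf z}^+)=g_{il}(z_i^+,z_l^+)/4$, so $E|\Delta_{il}|\ge\|g_{il}\|_1/4$. The claim follows because $8\sqrt2<12$. $\square$

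\subsection{Proof of Lemma \ref{lem3}}
Norms in this proof refer to the law of $Z$. We have $E|F_\omega(Z)|^{1+1/\ell}\le n^{1/\ell}\delta={\rm e}\delta$. Since $\delta\ge1/n$,
$$\|F_\omega\|_{1+1/\ell}\le({\rm e}\delta)^{\ell/(\ell+1)}\le{\rm e}^2\delta .$$
Put $s=\ell^{-1/2}$. By Fact 4, $\|T_sF_\omega\|_2\le{\rm e}^2\delta$.

The map $T_sF$ also commutes with sign changes, and these preserve the law of $Z$. Changing the sign of a row shows that the entries of $T_sF(Z)$ are centered. Two distinct entries lie in different rows or in different columns, and changing the sign of one of these shows that they are orthogonal. Hence $f=v^T(T_sF)w$ is centered and $\|f\|_2\le{\rm e}^2\delta$.

We have $v^T(T_\rho F)w=T_sT_{\rho\ell}f$. By Fact 4 again,
$$\|T_sT_{\rho\ell}f\|_{1+\ell}\le\|T_{\rho\ell}f\|_2\le{\rm e}^2\rho\,\ell\,\delta .$$
Markov's inequality bounds the probability in the lemma by ${\rm e}^{-2(1+\ell)}\le n^{-2}$. $\square$

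\subsection{Proof of Theorem \ref{th1} and of Theorem \ref{th3}(a)}
\subsubsection{Upper bound part}
On the event of Lemma \ref{lem1}, $A_j(m)$ is feasible in (\ref{prog}). With (\ref{coef}), this gives
\begin{equation}\label{dantzig}
\|\widehat A_j^\circ-A_j(m)\|_{\max}\le\min\{2\tau^{\max},C2^{-j(\beta+1)}\},\quad\|\widehat A_j^\circ-A_j(m)\|_\circ\le2\tau_j^\circ .
\end{equation}
Write $z=2^j$. From (\ref{norms}) we get
\begin{align*}
\|Q_j\widehat A_j-Q_jA_j(m)\|_\infty&\le\nu_j=Cd^2z\sqrt{\ell/(nd)},\\
\|Q_j\widehat A_j^*-Q_jA_j(m)\|_\infty&\le Cd^2\min\big\{z\sqrt{\ell/(nd)},\ z^{-\beta}\big\},\\
\|Q_j\widehat A_j^{\op}-Q_jA_j(m)\|_\infty&\le Cd^2\min\big\{z\sqrt{\ell/n},\ z^{3/2}/\sqrt{nd},\ z^{-\beta}\big\}.
\end{align*}
If $|y-y_0|\le\nu$, then $|{\rm soft}(y,\nu)-y_0|\le\min(2\nu,|y_0|)$. So the $j$th term of $\widehat g^{\rm loc}$ also obeys the second bound.

We now sum geometric series. The two terms of the second bound cross at $z=N_\beta$, so its sum over $j$ is at most $Cd^2N_\beta^{-\beta}$. In the third bound, $z^{-\beta}$ crosses the other terms at the two resolutions that define $M_\beta$, so its sum over $2^j>H$ is at most $Cd^2\max(H,M_\beta)^{-\beta}$. The sum of the first bound over $2^j\le H$ is at most $Cd^2H\sqrt{\ell/(nd)}$. The remainder (\ref{tail}) is of smaller order. Adding the mean residual gives $\|\wm-m\|_\infty\le2\|\widehat g-(m-m_0)\|_\infty+|\bar\varepsilon|$, where $\bar\varepsilon$ is the mean of the errors and $E\bar\varepsilon^2\le\sigma^2/n$. Thus, on the event of Lemma \ref{lem1},
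\begin{equation}\label{final}
\begin{gathered}
\|\wm^H-m\|_\infty\le C\Lambda_n(H,\beta)+|\bar\varepsilon|,\\
\max\{\|\wm^*-m\|_\infty,\ \|\wm^{\rm loc}-m\|_\infty\}\le Cd^2N_\beta^{-\beta}+|\bar\varepsilon| .
\end{gathered}
\end{equation}
Note that $\Lambda_n(N_\beta,\beta)=2d^2N_\beta^{-\beta}$. On the same event, by (\ref{norms}) and (\ref{dantzig}), each interaction of $\wm^*$ or $\wm^1$ has uniform error at most
$$C\sum_j\min\{2^j\sqrt{\ell/n},\,2^{-j\beta}\}+C2^{-J\beta_0}\le C(\ell/n)^{\beta/(2\beta+2)}.$$

It remains to treat the exceptional event. By (\ref{contr}), $\|\widehat A_j\|_{\max}\le C\|Y\|_n$ always holds, and $\widehat A_j$ is feasible in (\ref{prog}). So all our estimators and their components are bounded by $Cn(1+\|Y\|_n)$. Also $\|m\|_\infty^2+E\|Y\|_n^2\le Cd^4\le Cn$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(n^{-8})$ to each risk. This proves Theorems \ref{th1}(b) and \ref{th3}(a).

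\subsubsection{Lower bound part}\label{bumps}
Fix a $C^\infty$ function $\psi$ with support in $(0,1)$, such that $|\psi|\le1$, $\psi=1$ on $[1/8,3/8]$, and $\psi(x+1/2)=-\psi(x)$ for $0\le x\le1/2$. Given integers $N\ge1$ and $1\le p\le d/2$, put $\psi_a(x)=\psi(Nx-a)$ for $0\le a<N$, and $V=pN$. We index $\RR^V$ by the pairs $(i,a)$ with $1\le i\le p$. For a $V\times V$ matrix $\theta$, let
$$m_\theta(\bx)=\sum_{(i,a),(l,a')}\theta_{ia,la'}\,\psi_a(x_i)\,\psi_{a'}(x_{p+l}).$$
The products in this sum integrate to zero in each argument, are mutually orthogonal, and have squared $L_2$ norm at most $N^{-2}$. For fixed $(i,l)$ they have disjoint supports. Hence there is $c_0>0$ such that
\begin{equation}\label{member}
\|\theta\|_{\max}\le c_0N^{-\beta}\quad\Longrightarrow\quad m_\theta\in\Sigma(\beta).
\end{equation}

A Hamming ball of radius $p/2$ in $\{0,\dots,N-1\}^p$ has at most $2^pN^{p/2}$ points. So there is a set $\mathcal A$ of at least $(N/4)^{p/2}$ words at mutual distances greater than $p/2$. With $u=c_0N^{-\beta}$, associate with ${\bf a}\in\mathcal A$ the function $u\sum_{i,l\le p}\psi_{a_i}(x_i)\psi_0(x_{p+l})$. Two of these functions differ by more than $up^2/2$ at a point where all factors of the first equal one.

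In the reference model, the Kullback divergence of each corresponding law from the law with $m=0$ is at most $nu^2p^2/(2\sigma^2N^2)$. Take $N=\lceil C(np/\ell)^{1/(2\beta+2)}\rceil$ with $C$ large. The divergence is then at most $\frac14\log|\mathcal A|$, and Fact 3 gives, for every estimator,
\begin{equation}\label{fano}
\sup_{m\in\Sigma(\beta)}\PP\Big\{\|\wm-m\|_\infty\ge cp^2\Big(\frac{\ell}{np}\Big)^{\beta/(2\beta+2)}\Big\}\ge\frac12 .
\end{equation}
The choice $p=\lfloor d/2\rfloor$ proves the first claim of Theorem \ref{th1}(a). For $p=1$ the test functions equal their component $m_{12}$, and the same argument applied to $\wm_{12}$ proves the second claim, which is the classical bound of \citet{Stone82}. $\square$

\subsection{Proof of Theorem \ref{th2}}
Write $R_n=R_n(\wm,\beta)$ and $S_n=S_n(\wm)$. Suppose that, along a subsequence,
\begin{equation}\label{contra}
R_n=o(d^2N^{-\beta}/\ell^2),\qquad S_n=o\big(N/(\sqrt n\,\ell^2)\big).
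\end{equation}
We build a test that contradicts $(PC)$, using the notation of Section \ref{bumps}.\\

\noindent{\bf Part 1. Parameters.} We may assume $\alpha<\kappa/4$. Let $p$ be the power of two in $(d/4,d/2]$, so that $V=pN\le n^{1/2-\alpha}$. Let $t$ be the least power of two that is at least $n^\alpha\max(1,\sqrt{p/N})$. Put
$$k=\frac pt,\qquad\eta=\frac{\sigma N}{4\sqrt n},\qquad\rho=\frac{c_0\,tN^{-\beta}}{\eta\,\ell}.$$
Since $t\le2n^\alpha\sqrt p$, the number $k$ is an integer and tends to infinity. Also $k^2\le n^{-2\alpha}V$, so that
\begin{equation}\label{hard}
k\le(2V)^{1/2-\alpha}.
\end{equation}
The condition $N\ge n^\alpha M_\beta$ gives $N^{\beta+1}\ge n^{2\alpha}\sqrt{n/\ell}\,\max(1,\sqrt{d/N})$. Therefore
\begin{equation}\label{rho}
n^{-C}\le\rho\le Cn^{-\alpha}.
\end{equation}
Call a $V\times V$ matrix $\Theta$ \emph{admissible} if $\|\Theta\|_{\max}\le\rho\ell/t$. In that case $m_{\eta\Theta}\in\Sigma(\beta)$ by (\ref{member}), and $\|\Theta\|_{\max}\le1$.

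Let $\mathcal K$ be the set of vectors in $\{-1,0,1\}^V$ with at most one nonzero entry $(i,a)$ for each $i$. Define the norm
$$\|A\|_\vee=\max_{v,w\in\mathcal K}v^TAw,\qquad\mbox{so that}\quad\|A\|_{\max}\le\|A\|_\vee\le p^2\|A\|_{\max}.$$
By convexity, the maximum is attained at vectors with exactly one nonzero entry for each $i$.\\

\noindent{\bf Part 2. Reading coefficients from a proper fit.} Let $U,U'$ be independent and uniform on $[1/8,3/8]$. Put $x_a^+=(a+U)/N$ and $x_a^-=(a+U+1/2)/N$, and define $y_a^\pm$ likewise from $U'$. For $g\in\I$, let
$$W(g)_{ia,la'}=\frac14\sum_{s,s'=\pm}ss'\,g_{i,p+l}(x_a^s,y_{a'}^{s'}).$$
The map $W$ is linear. By Lemma \ref{lem2}(a), each entry is obtained from four values of $g$, the remaining coordinates being set equal to $U$, say. Moreover,
\begin{equation}\label{W}
W(m_\theta)=\theta,\qquad\|W(g)\|_\vee\le\|g\|_\infty,\qquad\frac1{V^2}\sum_\omega E|W(g)_\omega|\le\frac4{p^2}\sum_{i<l}\|g_{il}\|_1 .
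\end{equation}
The first relation holds because $\psi_a(x_a^\pm)=\psi_a(y_a^\pm)=\pm1$ and the other bumps vanish at these points. The second is Lemma \ref{lem2}(a). The third holds because the points $(x_a^s,y_{a'}^{s'})$ are uniform on disjoint squares of area $1/(16N^2)$.\\

\noindent{\bf Part 3. From the estimator to a matrix denoiser.} Given a $V\times V$ matrix $\Xi$, we generate a random matrix $D(\Xi)$. Draw uniform points $\bX_1,\dots,\bX_n$, and let $\Phi$ be the $n\times V^2$ matrix with entries $\psi_a(X_{r,i})\psi_{a'}(X_{r,p+l})$. Its rows have squared length at most $p^2$, and their second moment matrix is at most $N^{-2}$ times the identity. By Fact 1, $\|\Phi\|_{\op}^2>6n/N^2$ has probability at most $\pi_n=n2^{-n^{2\alpha}}$. In that case put $D(\Xi)=0$. Otherwise $\eta^2\|\Phi\|_{\op}^2\le\sigma^2/2$, and we set
$$(Y_r)_{r\le n}=\eta\,\Phi\,{\rm vec}(\Xi)+(\sigma^2{\rm Id}-\eta^2\Phi\Phi^T)^{1/2}\xi,$$
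with $\xi$ an independent standard Gaussian vector. Apply $\wm$ to this sample. Put $D(\Xi)=W(\wm)/\eta$ if the entries of this matrix are at most $n$ in absolute value, and $D(\Xi)=0$ otherwise.

Let $\Xi=\Theta+Z$ with $\Theta$ admissible. Given an accepted design, the $Y_r$ are independent $N(m_{\eta\Theta}(\bX_r),\sigma^2)$ variables, exactly as in the reference model. The truncation cannot increase the distance to $\Theta$, because when it acts we have $\|W(\wm)/\eta-\Theta\|_\vee\ge n-1\ge\|\Theta\|_\vee$. Hence, by (\ref{W}),
\begin{equation}\label{D}
E\|D(\Theta+Z)-\Theta\|_\vee\le\frac{R_n}\eta+p^2\pi_n,\qquad\frac1{V^2}\sum_\omega E|D(Z)_\omega|\le\frac{64S_n}\eta .
\end{equation}

We now symmetrize. Let $\Gamma$ be the group of orthogonal maps of $\RR^V$ generated by the sign changes of single coordinates and the translations of $(i,a)$ modulo $(p,N)$. With $\gamma_1,\gamma_2$ independent and uniform on $\Gamma$, put
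$$F(\Xi)=E\big[\gamma_1^TD(\gamma_1\Xi\gamma_2^T)\gamma_2\big],$$
where the expectation is over $\gamma_1,\gamma_2$ and all the randomness of $D$. Then $|F_\omega|\le n$, and $F(\gamma\Xi\gamma'^T)=\gamma F(\Xi)\gamma'^T$ for $\gamma,\gamma'\in\Gamma$. The action of $\Gamma\times\Gamma$ preserves $\|\cdot\|_\vee$, admissibility and the law of $Z$, and it is transitive on the positions of entries. Observe that $p^2N^{-\beta}/(\eta\ell^2)=tk^2\rho/(c_0\ell)$. From (\ref{D}), (\ref{contra}), (\ref{rho}) and Jensen's inequality we obtain
\begin{align}
\sup_{\Theta\ \rm admissible}E\|F(\Theta+Z)-\Theta\|_\vee&=o(tk^2\rho/\ell),\label{F1}\\
\max_\omega E|F_\omega(Z)|\le\delta:=\max(64S_n/\eta,\,1/n)&=o(\ell^{-2}).\label{F0}
\end{align}

\noindent{\bf Part 4. The test.} We are given a graph on $2V$ vertices, drawn from $G(2V,1/2)$ or $G(2V,1/2,k)$. Label each half of the vertices by the pairs $(i,a)$, and keep the $V\times V$ matrix of edges between the halves. Let $K_1,K_2$ be the parts of the planted clique in the two halves; they are empty under the null hypothesis. Given these sets, the matrix has ones on $K_1\times K_2$ and independent fair bits elsewhere.

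We first make the entries Gaussian, by a variant of the device of \citet{MaWu}. Let $\zeta$ be $N(0,1)$, and let $\iota$ be a bit with
$$\PP(\iota=1|\zeta)=\min\big\{1,\ \tfrac12\exp(\zeta/\ell-1/(2\ell^2))\big\}.$$
Replace each entry by an independent draw from the law of $\zeta$ given that $\iota$ equals this entry, using rejection sampling with at most $n$ trials. The truncation at $1$ acts only when $\zeta\ge\ell\log2$. So a one is mapped to within $O(\exp(-c\ell^2))$ of $N(1/\ell,1)$ in total variation, and a fair bit is mapped equally close to $N(0,1)$. As $V^2\le n$, we may assume, at a cost $o(1)$ in the error probabilities, that the result is
$$G=\ell^{-1}{\bf 1}_{K_1}{\bf 1}_{K_2}^T+Z,$$
with $Z$ independent of $(K_1,K_2)$.

We then spread each vertex over $t$ covariates, in the spirit of the reflection cloning of \citet{BBH}. Split $\{1,\dots,p\}$ into $k$ consecutive groups of size $t$. Let $\mathsf H$ be an orthogonal $t\times t$ matrix with entries $\pm t^{-1/2}$, and let $O={\rm Id}_k\otimes\mathsf H\otimes{\rm Id}_N$. The column $(i,a)$ of the orthogonal matrix $O$ has entries $\pm t^{-1/2}$ at the positions $(i',a)$ with $i'$ in the group of $i$, and zeros elsewhere. Define
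$$\mathcal T=O^T\,\big[T_\rho F(OGO^T)\big]\,O .$$

Given $G$, the matrix $\mathcal T$ is the expectation of a random matrix that can be sampled in polynomial time and whose entries are bounded by $tn\le n^2$. Average $\lceil n^5/\rho^2\rceil$ independent copies. By Hoeffding's inequality, the average is within $\rho/(8\ell)$ of $\mathcal T$ in every entry with probability tending to one. The test declares a clique if some entry of the average exceeds $\rho/(2\ell)$. By (\ref{rho}) its running time is polynomial in $n$, and hence in $V\ge d/4$.\\

\noindent{\bf Part 5. No clique.} Here $OGO^T$ has the law of $Z$. Apply Lemma \ref{lem3} to the $V^2\le n$ pairs of columns of $O$. By (\ref{F0}), with probability at least $1-1/n$,
$$\|\mathcal T\|_{\max}\le{\rm e}^4\rho\,\ell\,\delta=o(\rho/\ell).$$
So the test errs with probability tending to zero.\\

\noindent{\bf Part 6. A planted clique.} The groups divide each half of the vertices into $k$ blocks of size $V/k$. A given block contains $s$ or more clique vertices with probability at most $\binom ks(2k)^{-s}\le1/s!$. It contains none with probability at most $(1-1/(2k))^k\le{\rm e}^{-1/2}<3/4$, and the events that two blocks contain none are negatively correlated. By a union bound and Chebyshev's inequality, with probability tending to one, no block contains more than $\ell$ clique vertices and at least $k/4$ blocks in each half contain one or more. Fix such sets $K_1,K_2$.

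The entries of $O{\bf 1}_{K_1}$ and $O{\bf 1}_{K_2}$ are at most $\ell/\sqrt t$ in absolute value. Hence
$$\Theta=\frac\rho\ell\,(O{\bf 1}_{K_1})(O{\bf 1}_{K_2})^T$$
is admissible. If $Z'$ is an independent copy of $Z$, then $\rho\,OGO^T+\sqrt{1-\rho^2}Z'$ has the law of $\Theta+Z$. By Jensen's inequality and (\ref{F1}), the matrix $\Delta=T_\rho F(OGO^T)-\Theta$ satisfies $E\|\Delta\|_\vee=o(tk^2\rho/\ell)$.

Form $K_1'\subset K_1$ and $K_2'\subset K_2$ by keeping one vertex in each occupied block. Then $\sqrt t\,O{\bf 1}_{K_1'}$ and $\sqrt t\,O{\bf 1}_{K_2'}$ belong to $\mathcal K$. Since $\mathcal T=(\rho/\ell){\bf 1}_{K_1}{\bf 1}_{K_2}^T+O^T\Delta O$,
$$\max_\omega\mathcal T_\omega\ge\frac{{\bf 1}_{K_1'}^T\mathcal T\,{\bf 1}_{K_2'}}{|K_1'||K_2'|}\ge\frac\rho\ell-\frac{16\|\Delta\|_\vee}{tk^2}=(1-o_P(1))\frac\rho\ell .$$
So the test declares a clique with probability tending to one.\\

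\noindent{\bf Conclusion.} Pass to a further subsequence on which $V$ is strictly increasing. For these graph sizes both error probabilities tend to zero. In view of (\ref{hard}), this contradicts $(PC)$. $\square$

\begin{remark}\label{round}\rm
We have described the algorithms with exact real numbers. In the upper bounds, truncating the sample to $n^2$ binary digits perturbs a well-conditioned least squares problem by an exponentially small amount, which the bounds in the proof of Lemma \ref{lem1} absorb. In the reduction, every number passed to $\wm$ has a density bounded by a power of $n$. It can be generated to polynomially many digits in polynomial time, since the matrix under the square root has its eigenvalues in $[\sigma^2/2,\sigma^2]$. If we compute $n$ more digits than $\wm$ reads, all digits read are exact outside an event of exponentially small probability. Errors of $2^{-n}$ in the values of $\wm$ add exponentially small terms to (\ref{D}).
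\end{remark}

\subsection{Proof of Theorem \ref{th3}(b) and of Corollary \ref{cor}}
We may assume $E_0\|\wm\|_\infty<\infty$, since otherwise all risks $R_n(\wm,\beta)$ are infinite. Put
$$H_n=\max\big\{1,\ d^{-2}\sqrt{nd}\;E_0\|\wm\|_\infty\big\}.$$
Then
\begin{equation}\label{first}
R_n(\wm,\beta)\ge d^2H_n/\sqrt{nd}.
\end{equation}
For $H_n>1$ this holds because $0\in\Sigma(\beta)$, and for $H_n=1$ it follows from Theorem \ref{th1}(a).

By Lemma \ref{lem2}(b), $S_n(\wm)\le12H_n/\sqrt n$. Take $\alpha>0$ small enough for (\ref{order}), and let $N=\lceil n^\alpha\max(H_n,M_\beta)\rceil$. Then $\ell^2\sqrt n\,S_n(\wm)/N\to0$. For the large $n$ with $N\le n^{1/2-\alpha}/d$, Theorem \ref{th2} therefore gives
\begin{equation}\label{second}
R_n(\wm,\beta)\ge cd^2N^{-\beta}/\ell^2 .
\end{equation}
For the other large $n$ we have $N\ge N_\beta$ by (\ref{order}), and (\ref{second}) follows from Theorem \ref{th1}(a). Since $\alpha$ is arbitrarily small, (\ref{first}) and (\ref{second}) prove Theorem \ref{th3}(b).

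In Corollary \ref{cor}(a), apply (\ref{first}) with $\gamma$ in place of $\beta$. As $N_\gamma^{-\gamma}=N_\gamma\sqrt{\ell/(nd)}$, we get $H_n\le n^{o(1)}N_\gamma$, and Theorem \ref{th3}(b) gives the bound. In Corollary \ref{cor}(b), we have $S_n(\wm)\le R_n^c(\wm,\beta)\le n^{o(1)}M_\beta/\sqrt n$. Apply Theorem \ref{th2} with $N=\lceil n^\alpha M_\beta\rceil$, as (\ref{order}) permits, and let $\alpha$ decrease to zero. The last two assertions of the corollary follow from (\ref{order}), from $\beta<\gamma$, and from Theorem \ref{th3}(a). $\square$

\section{Appendix}
The following known results were used above.\\

\noindent{\bf Fact 1.} (A consequence of \citealp[Theorem 1.1]{Tropp}.) Let $z_1,\dots,z_n$ be independent random vectors in $\RR^s$ of squared length at most $K$. Let $S=\sum_rz_rz_r^T$, and let $\mu_-,\mu_+$ be the extreme eigenvalues of $ES$. Then
$$\PP\{\lambda_{\min}(S)\le\mu_-/2\}\le s\,{\rm e}^{-\mu_-/(8K)},\qquad\PP\{\lambda_{\max}(S)\ge x\}\le s\,2^{-x/K}\ \ (x\ge6\mu_+).$$

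\noindent{\bf Fact 2.} (\citealp[Section 4.4]{Vershynin}.) If a random $s\times s$ matrix $A$ satisfies $\PP\{|v^TAw|>x\}\le\pi$ for all unit vectors $v,w$, then $\PP\{\|A\|_{\op}>2x\}\le81^s\pi$.\\

\noindent{\bf Fact 3.} (Fano's inequality; see \citealp[Chapter 2]{Tsybakov}.) If each of $s\ge2$ probability measures has Kullback divergence at most $K$ from a common probability measure, then every rule for choosing among them has maximal error probability at least $1-(K+\log2)/\log s$.\\

\noindent{\bf Fact 4.} For the standard Gaussian measure in any dimension, $T_\rho T_{\rho'}=T_{\rho\rho'}$, and $\|T_\rho f\|_2\le\rho\|f\|_2$ for centered $f$. If $1<a\le a'<\infty$ and $\rho^2\le(a-1)/(a'-1)$, then $\|T_\rho f\|_{a'}\le\|f\|_a$ \citep{Nelson}.\\

\noindent{\bf Fact 5.} (Khintchine's inequality; \citealp{Szarek}.) For independent uniform signs $e_l$ and real numbers $c_l$, $E|\sum_le_lc_l|\ge(\sum_lc_l^2/2)^{1/2}$.

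\end{document}
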